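# A Short Proof of Local Convergence for Two High-Order Iterative Procedures in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Behl, Argyros and Mallawi obtained a convergence radius, error bounds and a uniqueness ball for a three-step Newton-type procedure in Banach spaces. They assume a solution with invertible derivative and three majorant conditions on the first derivative. We give a short proof of their main theorem with the same hypotheses, radius and error functions. It uses only the mean value inequality and the Neumann series, and it dispenses with the auxiliary Newton step and the two auxiliary inverses of the original argument. A few more lines give their theorem for a second procedure. The intermediate estimates are also sharper than the published ones.

**Keywords:** local convergence; Newton-type method; Banach space; radius of convergence

**MSC:** 65J15; 65H10

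## 1. Introduction

Let $\mathbb B_1,\mathbb B_2$ be Banach spaces, let $\Omega\subset\mathbb B_1$ be open and convex, and let $F:\Omega\to\mathbb B_2$ be Fréchet differentiable. We wish to approximate a solution $x_*$ of

$$F(x)=0. \tag{1}$$

For $\sigma=0,1,2,\dots$, and with $W_\sigma=F'(y_\sigma)^{-1}F'(x_\sigma)$, consider the procedures

$$\begin{aligned}
y_\sigma&=x_\sigma-F'(x_\sigma)^{-1}F(x_\sigma),\\
z_\sigma&=y_\sigma-\big[\tfrac54I-\tfrac12W_\sigma+\tfrac14W_\sigma^2\big]F'(y_\sigma)^{-1}F(y_\sigma),\\
x_{\sigma+1}&=z_\sigma-\big[\tfrac32I-W_\sigma+\tfrac12W_\sigma^2\big]F'(y_\sigma)^{-1}F(z_\sigma)
\end{aligned}\tag{2}$$

and

$$\begin{aligned}
y_\sigma&=x_\sigma-F'(x_\sigma)^{-1}F(x_\sigma),\\
z_\sigma&=y_\sigma-\big[\tfrac14I+\tfrac12W_\sigma+\tfrac14W_\sigma^2\big]F'(x_\sigma)^{-1}F(y_\sigma),\\
x_{\sigma+1}&=z_\sigma-\big[\tfrac12I+\tfrac12W_\sigma^2\big]F'(x_\sigma)^{-1}F(z_\sigma).
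\end{aligned}\tag{3}$$

For the finite-dimensional background, see [2,3]. The main theorem of Behl, Argyros and Mallawi [1, Theorem 1] establishes local convergence of (2) under conditions on $F'$ alone. They then adapt its proof to (3) and to a third procedure, which is not considered here. Three features of that proof motivate this note.

1. It estimates the last substep by adding and subtracting a Newton step at $z_\sigma$. This requires the inverse $F'(z_\sigma)^{-1}$, which does not occur in (2), an identity for a difference of inverses, and a Newton estimate at $z_\sigma$. The same device is used in the later paper [4].
2. It proves uniqueness separately, by constructing an operator-valued integral and inverting it.
3. Its displayed expression for $z_\sigma-x_*$ omits the term $-F'(y_\sigma)^{-1}F(y_\sigma)$. The resulting bound is correct, but this term has to be accounted for.

We remove the constructions in items 1 and 2, and we keep the term missing in item 3. A single bound for the linearization error at $x_*$ handles both the last substep and uniqueness. The published error function is recovered because any majorant of $\|F'(x_*)^{-1}F'(x)\|$ is at least $1$. Consequently, one of the two terms produced by the auxiliary Newton step already dominates the direct estimate.

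The individual tools are known. Completing the square in the weights of (2) comes from [1]. The normalization is the usual affine invariance [5]. The Newton estimate and the direct uniqueness argument are standard; see Wang [6] and Ferreira [7]. Saxena and Jaiswal [8, Theorems 4.1 and 5.2] use a center condition in the same way as we do, for uniqueness and for a frozen-derivative step of a two-step method. Our contribution is to show that these direct estimates give the whole theorem of [1]. We know of no earlier proof of it other than the original. Regmi et al. [9] also study two eighth-order schemes under first-derivative conditions, but we have seen only their abstract.

## 2. Local Convergence

We first restate the setting of [1] in shorter notation. The majorants $\psi_0,\psi,v$ are nonnegative, continuous and nondecreasing. Their domains are $[0,\infty)$, $[0,2\rho_0)$ and $[0,\rho_2)$, respectively, with $\rho_0,\rho_2$ given below. For such a function $f$, put

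$$\hat f(\theta)=\int_0^1f(\mu\theta)\,d\mu=\int_0^1f((1-\mu)\theta)\,d\mu .$$

Then $\hat f$ is nondecreasing and $f(0)\le\hat f\le f$. The scalar assumptions are as follows.

**(i)** The equation $\psi_0(\theta)=1$ has a least positive solution $\rho_0$. On $[0,\rho_0)$, put

$$G_1(\theta)=\frac{\hat\psi(\theta)}{1-\psi_0(\theta)},\qquad s=s(\theta)=G_1(\theta)\theta .$$

**(ii)** The equation $G_1(\theta)=1$ has a least positive solution $r_1$.

**(iii)** The equation $\psi_0(s(\theta))=1$ has a least positive solution $\rho_1$. Let $\rho_2=\min\{\rho_0,\rho_1\}$. On $[0,\rho_2)$, put

$$a=\frac1{1-\psi_0(s)},\qquad e=a\big(\psi_0(\theta)+\psi_0(s)\big),$$

$$G_2(\theta)=\big[1+\tfrac14ae^2\hat v(s)\big]G_1(\theta),\qquad t=t(\theta)=G_2(\theta)\theta .$$

**(iv)** The equation $G_2(\theta)=1$ has a least positive solution $r_2$.

**(v)** The equation $\psi_0(t(\theta))=1$ has a least positive solution $\rho_3$. On $[0,\min\{\rho_2,\rho_3\})$, put

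$$G_3(\theta)=\Big[G_1(t)+a\big(\psi_0(s)+\psi_0(t)\big)\frac{\hat v(t)}{1-\psi_0(t)}+\tfrac12ae^2\hat v(t)\Big]G_2(\theta).$$

**(vi)** The equation $G_3(\theta)=1$ has a least positive solution $r_3$.

In [1], $G_1$ is written on $[0,2\rho_0)$. It is nonpositive or undefined for $\theta\ge\rho_0$, so this adds no solutions in (ii) or (iii). The radius is

$$r=\min\{r_1,r_2,r_3\}<\rho_2\le\rho_0 .$$

A nondecreasing function is less than $1$ to the left of the least positive point where it equals $1$. Apply this to (i)–(vi) in turn. At each stage the denominators are positive, so the next function is again nonnegative and nondecreasing. Hence

$$\psi_0,\ G_1,\ G_2,\ G_3\ \text{ are nondecreasing on }[0,r),\text{ with values in }[0,1). \tag{4}$$

Write $S$ and $\bar S$ for open and closed balls. The conditions (B) on the operator are:

- **(B₁)** $x_*\in\Omega$, $F(x_*)=0$, and $F'(x_*)$ has a bounded inverse.
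- **(B₂)** $\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le\psi_0(\|x-x_*\|)$ for $x\in\Omega$.
- **(B₃)** $\|F'(x_*)^{-1}(F'(x)-F'(y))\|\le\psi(\|x-y\|)$ for $x,y\in\Omega\cap S(x_*,\rho_0)$.
- **(B₄)** $\|F'(x_*)^{-1}F'(x)\|\le v(\|x-x_*\|)$ for $x\in\Omega\cap S(x_*,\rho_2)$.
- **(B₅)** $\bar S(x_*,r)\subset\Omega$.
- **(B₆)** $\hat\psi_0(R)<1$ for some $R\ge r$.

We use two textbook facts [10, Chapter VIII].

*Mean value inequality.* If $g$ is a differentiable map from $[0,1]$ to a Banach space and $\|g'\|\le\varphi$ with $\varphi$ continuous, then $\|g(1)-g(0)\|\le\int_0^1\varphi$.

*Neumann series.* If $L$ is a bounded operator on a Banach space and $\|L-I\|\le\kappa<1$, then $L$ is invertible and $\|L^{-1}\|\le1/(1-\kappa)$.

**Theorem 1** ([1, Theorem 1]). *Assume (i)–(vi) and (B), and let $x_0\in S(x_*,r)\setminus\{x_*\}$. Then the iterates of (2) are well defined, stay in $S(x_*,r)$ and converge to $x_*$. With $\theta_\sigma=\|x_\sigma-x_*\|$, they satisfy*

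$$\|y_\sigma-x_*\|\le G_1(\theta_\sigma)\theta_\sigma,\quad
\|z_\sigma-x_*\|\le G_2(\theta_\sigma)\theta_\sigma,\quad
\|x_{\sigma+1}-x_*\|\le G_3(\theta_\sigma)\theta_\sigma, \tag{5}$$

*and each right-hand side is at most $\theta_\sigma<r$. Equation (1) has no other solution in $\Omega\cap\bar S(x_*,R)$, and in particular none in $\bar S(x_*,r)$.*

**Proof.** Replacing $F$ by $u\mapsto F'(x_*)^{-1}F(x_*+u)$ preserves the hypotheses and merely translates the iterates. So assume $x_*=0$ and $F'(0)=I$. Then (B₄) at $0$ gives $\hat v\ge v(0)\ge1$.

Apply the mean value inequality to $\mu\mapsto F(\mu u)-\mu Lu$, whose derivative is $(F'(\mu u)-L)u$. For $L=I$, $F'(u)$ and $0$, conditions (B₂), (B₃) and (B₄) give, respectively,

$$\|F(u)-u\|\le\hat\psi_0(\|u\|)\|u\|\qquad(u\in\Omega), \tag{6}$$

$$\|F(u)-F'(u)u\|\le\hat\psi(\|u\|)\|u\|,\qquad\|F(u)\|\le\hat v(\|u\|)\|u\|\qquad(\|u\|<r). \tag{7}$$

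If $u\in\Omega$ and $0<\|u\|\le R$, then (6) and (B₆) give $\|F(u)-u\|<\|u\|$, so $F(u)\ne0$. This proves uniqueness.

Now let $\theta=\|x\|<r$, and denote the three substeps from $x$ by $y,z,x^+$. By (4), $s,t\le\theta$. By (B₂) and the Neumann series, $F'(x)$ has an inverse of norm at most $1/(1-\psi_0(\theta))$. Thus (7) gives

$$\|y\|=\big\|F'(x)^{-1}\big(F'(x)x-F(x)\big)\big\|\le G_1(\theta)\theta=s .$$

Put $A=F'(y)$. Since $\|A-I\|\le\psi_0(s)<1$, it is invertible with $\|A^{-1}\|\le a$. Hence $E=I-A^{-1}F'(x)=A^{-1}(A-F'(x))$ satisfies $\|E\|\le e$. The weights in (2) are $I+\frac14E^2$ and $I+\frac12E^2$, so

$$\begin{aligned}
z&=A^{-1}\big(Ay-F(y)\big)-\tfrac14E^2A^{-1}F(y),\\
x^+&=A^{-1}\big((A-I)z+z-F(z)\big)-\tfrac12E^2A^{-1}F(z).
\end{aligned}\tag{8}$$

By (7) and $a\hat\psi(s)=G_1(s)<1$, the first line gives

$$\|z\|\le\big[G_1(s)+\tfrac14ae^2\hat v(s)\big]s\le G_2(\theta)\theta=t. \tag{9}$$

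In particular $z\in S(0,r)$, so $x^+$ is defined. By (6), (7) and $\hat\psi_0\le\psi_0$, the second line gives

$$\|x^+\|\le\big[a\big(\psi_0(s)+\psi_0(t)\big)+\tfrac12ae^2\hat v(t)\big]t\le G_3(\theta)\theta, \tag{10}$$

where the last inequality holds because $G_1(t)\ge0$ and $\hat v(t)/(1-\psi_0(t))\ge1$.

By (4) and induction, all iterates exist, (5) holds, and $\theta_{\sigma+1}\le\theta_\sigma$. Therefore $\theta_\sigma\le G_3(\theta_0)^\sigma\theta_0\to0$. $\square$

We turn to procedure (3). With $b=1/(1-\psi_0(\theta))$, its error functions in [1] are $G_1$ and

$$\bar G_2(\theta)=\Big[G_1(s)+\big(be+\tfrac34be^2+ae\big)\hat v(s)\Big]G_1(\theta),\qquad\bar t=\bar G_2(\theta)\theta,$$

$$\bar G_3(\theta)=\Big[G_1(\bar t)+b\big(\psi_0(\theta)+\psi_0(\bar t)\big)\frac{\hat v(\bar t)}{1-\psi_0(\bar t)}+\big(\tfrac12be^2+e\big)\hat v(\bar t)\Big]\bar G_2(\theta).$$

**Theorem 2** ([1, Theorem 2]). *Theorem 1 holds for procedure (3) when $G_2,t,G_3$ are replaced by $\bar G_2,\bar t,\bar G_3$ in the assumptions, in the definition of the radius, and in (5).*

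**Proof.** Property (4), uniqueness, and the bounds on $y$, $A^{-1}$ and $E$ follow as before. With $W=I-E$, the weights in (3) are $W+\frac14E^2$ and $W+\frac12E^2$, and $WF'(x)^{-1}=A^{-1}$. So (8) holds with $E^2F'(x)^{-1}$ in place of $E^2A^{-1}$. Since $\|F'(x)^{-1}\|\le b$, we get

$$\|z\|\le\big[G_1(s)+\tfrac14be^2\hat v(s)\big]s\le\bar t,$$

$$\|x^+\|\le\big[a\big(\psi_0(s)+\psi_0(\bar t)\big)+\tfrac12be^2\hat v(\bar t)\big]\bar t\le\bar G_3(\theta)\theta .$$

The last inequality uses $s\le\theta$, $a\le b$ and $\hat v\ge1$. The induction is unchanged. $\square$

**Remark 1.** The last inequalities in (9) and (10) serve only to match the functions of [1]. Omitting them gives the smaller functions

$$g_2(\theta)=\big[G_1(s)+\tfrac14ae^2\hat v(s)\big]G_1(\theta),\qquad
g_3(\theta)=a\big[\psi_0(s)+\psi_0(\tau)+\tfrac12e^2\hat v(\tau)\big]g_2(\theta),$$

where $\tau=g_2(\theta)\theta$. Assume (i), (iii) and (B₁)–(B₄). Let $0<r'<\rho_2$ be such that $S(x_*,r')\subset\Omega$ and $G_1(r')$, $g_2(r')$, $g_3(r')$ are all less than $1$. These three functions are nondecreasing on $[0,r']$. The proof of Theorem 1, with $\tau$ in place of $t$, therefore shows that (2) converges from every point of $S(x_*,r')$ and satisfies (5) with $g_2,g_3$ in place of $G_2,G_3$.

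## 3. Numerical Example

**Example 1.** Let $F(x)=x+x^2/2$ on $\Omega=(-1,1)$, with $x_*=0$. We may take $\psi_0(\theta)=\psi(\theta)=\theta$ and $v=2$, so that $\rho_2=\sqrt3-1$. For these majorants, [1, Table 3] reports $r\approx0.435347$ for procedure (2). At $\theta=1/2$ we have $s=1/4$, $a=4/3$ and $e=1$, which give the exact values in Table 1.

**Table 1.** Error factors for procedure (2) at $\theta=1/2$.

| Functions | First substep | Second substep | Third substep |
|---|---|---|---|
| $G_1,G_2,G_3$ | $1/2$ | $5/6$ | $995/252$ |
| $G_1,g_2,g_3$ | $1/2$ | $5/12$ | $175/216$ |

Remark 1 thus guarantees convergence on the larger ball $S(0,1/2)$. Moreover, as $\theta\to0$, the quantities $e,s,t,\tau$ have orders $\theta,\theta^2,\theta^2,\theta^4$. For these majorants, the published bound $G_3(\theta)\theta$ therefore has order $\theta^4$, while $g_3(\theta)\theta$ has order $\theta^6$.

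## 4. Conclusions

The main theorem of [1] follows, under its original hypotheses, by taking norms in the Newton step and in the two identities (8). Apart from the given $F'(x_*)$, the only operators inverted are the two that the procedure itself inverts. Inequality (6) supplies both uniqueness and the linearization estimate in the last substep. Changing one factor in each identity covers procedure (3).
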